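# The two-level shifted Laplace preconditioner beyond the pollution threshold: exponential worst-case GMRES bounds on the unit square

Claude

*Autonomous unpublished manuscript*

**Abstract.** García Ramos and Nabben proved that GMRES with the two-level shifted Laplace preconditioner converges independently of the wavenumber $k$ if the coarse mesh size $H$ makes $Hk^2$ small. They observed the same behaviour numerically for $Hk^{3/2}\le C$. We determine how the worst case depends on the constant in this last condition. The setting is the impedance problem on the unit square, with linear finite elements, a shift $\varepsilon\sim k^2$, exact solves, and a fine mesh with $h^2k^3$ small. Consider the number of iterations needed to halve the residual, maximized over right-hand sides and over shape-regular meshes with $H^2k^3\le\mu$ and nonsingular coarse matrix. For $\mu$ between a constant and a small multiple of $\log k$, we prove that this number lies between $e^{c\mu}$ and $e^{C\mu}$. In this setting, therefore, every fixed bound on $Hk^{3/2}$ gives bounded iteration counts as $k\to\infty$, whereas a further factor $\sqrt{\log k}$ in $H$ can cost a power of $k$. The lower bound is attained on an explicit quasi-uniform mesh which acts as a Bragg mirror. On this mesh the coarse grid correction also destroys the fast convergence of the standalone shifted Laplacian for a range of shifts $\varepsilon\ll k$.

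## 1. Introduction

Let $\Omega=(0,1)^2$ and $\Gamma=\partial\Omega$. We consider the interior impedance problem

$$-\Delta u-k^2u=f_1\ \text{ in }\Omega,\qquad \partial_nu-iku=f_2\ \text{ on }\Gamma,$$

and the linear system $\mathbf A\mathbf u=\mathbf f$ given by P1 finite elements on a mesh of size $h$. The shifted Laplace preconditioner [7] is $\mathbf A_\varepsilon=\mathbf A-i\varepsilon\mathbf M$, where $\mathbf M$ is the mass matrix. It gives $k$-independent GMRES convergence when $\varepsilon/k$ is small [13], but its inversion by multigrid requires $\varepsilon\sim k^2$ [3]. Building on [6, 21], García Ramos and Nabben [14] reconciled these requirements by means of the two-level preconditioner

$$\mathbf B_\varepsilon=\mathbf A_\varepsilon^{-1}(\mathbf I-\mathbf A\mathbf P\mathbf A_H^{-1}\mathbf P^*)+\mathbf P\mathbf A_H^{-1}\mathbf P^*,\qquad \mathbf A_H=\mathbf P^*\mathbf A\mathbf P .$$

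Here $\mathbf P$ is the prolongation from a coarse mesh of size $H$. They proved that GMRES for $\mathbf A\mathbf B_\varepsilon$ with $\varepsilon\sim k^2$ converges independently of $k$ if $Hk^2$ is small. Their experiments on uniform meshes of the unit square suggest that $Hk^{3/2}\le C$ is enough. The iteration counts grow only moderately when $h\sim k^{-3/2}$ is kept fixed and $H$ is doubled twice.

The quantity $H^2k^3$ governs the pollution error of linear elements [16, 24, 10], and it also appears in recent work on two-level Schwarz methods. Galkowski and Spence [11] obtained $k$-independent convergence for quasi-optimal coarse spaces. Galkowski, Spence and Tournier [12] obtained $O(\log k)$ iterations under a condition which, for linear elements without trapping, requires $H^2k^3$ to be small. They report rapid growth beyond this threshold in experiments. On uniform grids, Fourier analysis attributes such growth to the mismatch between the fine and coarse dispersion relations [5, 22]. On general meshes, even the invertibility of $\mathbf A_H$ is delicate beyond the threshold [1], although it holds for almost every mesh [9]. None of these works bounds the iteration count on general meshes when $H^2k^3$ is large.

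Our main result, Theorem 3.1, gives such bounds from both sides. Suppose that $\varepsilon\sim k^2$, $h^2k^3$ is small, and $\mathbf A_H$ is nonsingular. Then the worst-case iteration count over shape-regular meshes with $H^2k^3\le\mu$ is

$$\exp(\Theta(\mu))\qquad\text{for }\ \mu_0\le\mu\le c_1\log k .$$

Under these assumptions, this settles how far the mesh condition of [14] can be relaxed. The condition $Hk^{3/2}\le C$ suffices for large $k$ whatever the value of $C$, and no unbounded function of $k$ can replace $C$. Already for $H\sim k^{-3/2}\sqrt{\log k}$, GMRES may need $k^c$ iterations.

One might hope to relax the mesh condition by using a shift so small that $\mathbf A_\varepsilon$ is a good preconditioner by itself. Theorem 3.2 shows that this fails on the same meshes when $ke^{-c\mu}\le\varepsilon\ll k$. The standalone method then halves the residual in one step, while the two-level method needs at least a power of $k/\varepsilon$ steps.

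Both bounds rest on viewing the coarse discretization error as a potential of size $k\mu$ added to the Helmholtz operator. If the mesh width alternates every quarter wavelength, this potential traps waves, like the quarter-wave stacks of optics [25]. The continuous and fine problems have no such trapping. Conversely, we show that on any shape-regular mesh only $e^{C\mu}$ modes can be trapped with a lifetime longer than $e^{C\mu}$. GMRES can afford to treat these as outliers, as in the bounds of [2] and their application to physical trapping in [17].

Section 2 fixes the setting and derives a factorization and a resolvent bound for the preconditioned matrix. Section 3 contains the main results and their proofs, and Section 4 concludes.

## 2. Preliminaries: the shifted problem and the preconditioned operator

### 2.1. Variational formulation and finite element approximation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and also use $\|\cdot\|$ for the induced operator norm. A subscript $\Gamma$ refers to $L^2(\Gamma)$. Let $\|u\|_{1,k}^2=\|\nabla u\|^2+k^2\|u\|^2$ and

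$$a(u,v)=(\nabla u,\nabla v)-k^2(u,v)-ik(u,v)_\Gamma,\qquad a_\varepsilon(u,v)=a(u,v)-i\varepsilon(u,v).$$

Fix $\beta>0$ and $\theta_0\in(0,\pi/8]$. Unless stated otherwise, $\varepsilon=\beta k^2$. All constants, including those hidden in $\lesssim$, $\sim$ and $O(\cdot)$, depend only on $\beta$ and $\theta_0$. We assume throughout that

$$\mu_0\le\mu\le c_1\log k,\tag{2.1}$$

with $\mu_0$ sufficiently large and $c_1\le1$ sufficiently small. In particular $\eta:=\mu/k\le\mu e^{-\mu}$ is small.

Let $\mathcal T_H$ be a conforming triangulation of $\Omega$ and $\mathcal T_h$ a conforming refinement, both with all angles at least $\theta_0$. Their maximal element diameters are $H$ and $h$, and their P1 spaces are $\mathcal V_H\subset\mathcal V_h$. We call the pair *admissible* if

$$H^2k^3\le\mu,\qquad h^2k^3\le c_0,\qquad \mathbf A_H\text{ is nonsingular},$$

where the small constant $c_0$ is fixed below. The last condition only says that $\mathbf B_\varepsilon$ is defined. Note that $Hk\le\eta^{1/2}$.

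We use the following known facts.

- **(F1)** For $0<\varepsilon\le\beta k^2$, we have $|a_\varepsilon(u,v)|\lesssim\|u\|_{1,k}\|v\|_{1,k}$ and $|a_\varepsilon(u,u)|\gtrsim(\varepsilon/k^2)\|u\|_{1,k}^2$ [13, Lemma 3.1].
- **(F2)** The solution $Rf\in H^1(\Omega)$ of $a(Rf,\cdot)=(f,\cdot)$ satisfies $\|Rf\|_{1,k}\lesssim\|f\|$ [18, Proposition 8.1.4].
- **(F3)** If $u\in H^1(\Omega)$, then $\|u\|_{H^2}\lesssim\|\Delta u\|+\|u\|_{H^1}+\sum_E\|\partial_nu\|_{H^{1/2}(E)}$ whenever the right side is finite, where $E$ runs over the four sides. Also $\|u\|_\Gamma^2\lesssim\|u\|\,\|u\|_{H^1}$ [15].

Let $S$, $S_h$, $S_H$ be the solution operators of $a_\varepsilon(u,\cdot)=(v,\cdot)$ in $H^1(\Omega)$, $\mathcal V_h$, $\mathcal V_H$, regarded as operators on $L^2(\Omega)$. Taking imaginary parts shows that their norms are at most $1/\varepsilon$. Put

$$L=I+i\varepsilon S,\qquad L_h=I+i\varepsilon S_h,\qquad L_H=I+i\varepsilon S_H .$$

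For $\varphi$ in the respective space,

$$a(Sv,\varphi)=(Lv,\varphi),\qquad a(S_hv,\varphi)=(L_hv,\varphi),\qquad a(S_Hv,\varphi)=(L_Hv,\varphi).\tag{2.2}$$

We need the usual error estimate with an exponential weight, in the manner of Combes and Thomas [4].

**Lemma 2.1 (Weighted error estimate).** *There is $c_2>0$ such that, for $\theta\in\mathbb R^2$ with $|\theta|\le c_2k$ and $\omega=e^{\theta_1x+\theta_2y}$,*

$$\|\omega(S-S_H)\omega^{-1}f\|+H\|\omega(S-S_H)\omega^{-1}f\|_{1,k}\lesssim H^2\|f\|.$$

*The same holds with $h$ in place of $H$. Moreover, if $e\in H^1(\Omega)$ and $a_\varepsilon(e,\cdot)$ vanishes on $\mathcal V_H$, then $\|e\|\lesssim H\|e\|_{1,k}$.*

*Proof.* The form $b(u,v)=a_\varepsilon(\omega^{-1}u,\omega v)$ differs from $a_\varepsilon(u,v)$ by $O(c_2\|u\|_{1,k}\|v\|_{1,k})$. It is therefore continuous and coercive for small $c_2$. The function $u=\omega S\omega^{-1}f$ solves $b(u,\cdot)=(f,\cdot)$. Hence $k\|u\|_{1,k}+\|\Delta u\|\lesssim\|f\|$ and $\partial_nu=(ik+\theta\cdot n)u$, and (F3) gives $|u|_{H^2}\lesssim\|f\|$. The adjoint problem obeys the same bounds.

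The function $\omega S_H\omega^{-1}f$ is the Petrov–Galerkin approximation of $u$ with trial space $\omega\mathcal V_H$ and test space $\omega^{-1}\mathcal V_H$. Let $I_H$ denote nodal interpolation and $D^2$ the elementwise Hessian. Since $\omega$ varies by a bounded factor on each element,

$$\|w-\omega^{\pm1}I_H(\omega^{\mp1}w)\|_{1,k}\lesssim H\|\omega^{\pm1}D^2(\omega^{\mp1}w)\| .$$

For $w\in\omega\mathcal V_H$ and the lower signs, the right side is $O(H|\theta|\,\|w\|_{1,k})$. Together with coercivity, this gives a uniform discrete inf-sup condition, and hence quasi-optimality. For $w\in H^2(\Omega)$ and either sign, the right side is $O(H|w|_{H^2}+Hk\|w\|_{1,k})$. This proves the estimate in $\|\cdot\|_{1,k}$.

Finally, suppose $b(e,\cdot)$ vanishes on the test space, and let $\psi$ solve $b(\cdot,\psi)=(\cdot,e)$. Then

$$\|e\|^2=b(e,\psi-\omega^{-1}I_H(\omega\psi))\lesssim H\|e\|_{1,k}\|e\| .$$

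This gives the $L^2$ estimate and, for $\theta=0$, the last assertion. ∎

By (2.2) we have $S=RL$, so $(I-i\varepsilon R)L=I$ and $\|v\|\lesssim k\|Lv\|$. Lemma 2.1 gives $\|L-L_h\|\lesssim c_0/k$. We fix $c_0$ so small that this perturbation can be absorbed. Then

$$\|v\|\lesssim k\|L_hv\|,\qquad \|L-L_H\|+\|L_h-L_H\|\lesssim\eta .\tag{2.3}$$

In particular, the solution operator $R_h=S_hL_h^{-1}$ of the fine Helmholtz problem satisfies $\|R_h\|\lesssim1/k$.

### 2.2. The two-level preconditioner and GMRES

As in [14], we run GMRES in the inner product induced by $\mathbf M^{-1}$. We identify $f\in\mathcal V_h$ with its load vector, which turns this into the $L^2$ inner product.

Let $\mathcal N$ be the smallest $n$ such that, for every initial residual, $n$ steps of GMRES for $\mathbf A\mathbf B_\varepsilon$ reduce the residual norm at least by the factor $1/2$. Multiplying residual polynomials shows that $\ell\mathcal N$ steps reduce it at least by the factor $2^{-\ell}$.

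**Lemma 2.2 (Factorization).** *For every $\varepsilon>0$, the matrices $\mathbf A\mathbf A_\varepsilon^{-1}$ and $\mathbf A\mathbf B_\varepsilon$ represent the operators $L_h$ and $Z:=L_hL_H^{-1}$ on $\mathcal V_h$. Here $L_H^{-1}=I-i\varepsilon R_H$, where $R_H$ is the solution operator of the coarse Helmholtz problem.*

*Proof.* We have

$$\mathbf A\mathbf A_\varepsilon^{-1}=\mathbf I+i\varepsilon\mathbf M\mathbf A_\varepsilon^{-1},\qquad \mathbf A_\varepsilon\mathbf B_\varepsilon=\mathbf I-i\varepsilon\mathbf M\mathbf P\mathbf A_H^{-1}\mathbf P^* .$$

These matrices represent $L_h$ and $I-i\varepsilon R_H$. By (2.2), $S_H=R_HL_H$, so $(I-i\varepsilon R_H)L_H=I$. ∎

It follows from (2.3) that $\|Z^{-1}-I\|\lesssim\mu$.

Let $\sigma(\zeta)$ be the smallest singular value of $L_h-\zeta L_H$ on $\mathcal V_h$. On the orthogonal complement of $\mathcal V_h$ this operator equals $(1-\zeta)I$. Hence, if $|\zeta-1|\ge1$, $0\ne v\in L^2(\Omega)$ and $\rho<1$,

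$$\|(L_h-\zeta L_H)v\|\le\rho\|v\|\quad\Longrightarrow\quad\sigma(\zeta)\le\rho .\tag{2.4}$$

The next lemma takes the place of a field-of-values inclusion.

**Lemma 2.3 (One-sided resolvent bound).** *Suppose that $|\zeta-1|\ge1/2$ and $\vartheta:=\operatorname{Im}\zeta/|\zeta-1|^2\ge C\eta^{1/2}$, with $C$ sufficiently large. Then*

$$\sigma(\zeta)\gtrsim\frac{\vartheta\,|\zeta-1|}{k\mu},\qquad \|(Z-\zeta)^{-1}\|\lesssim\frac{\mu^2}{\vartheta}.$$

*Proof.* Put $t=\zeta/(\zeta-1)$, so that $|t|\le3$ and $\operatorname{Im}t=-\vartheta$. For $v\in\mathcal V_h$ let

$$u=S_hv,\qquad e=u-S_Hv,\qquad r=\frac{(L_h-\zeta L_H)v}{1-\zeta}=L_hv-i\varepsilon te .$$

By (2.2),

$$a(u,\varphi)=(r+i\varepsilon te,\varphi)\qquad(\varphi\in\mathcal V_h).\tag{2.5}$$

Galerkin orthogonality gives $a_\varepsilon(e,u)=a_\varepsilon(e,e)$, that is,

$$i\varepsilon(e,u)=a(e,u)-a_\varepsilon(e,e)=\overline{a(u,e)}-2ik(e,u)_\Gamma-a_\varepsilon(e,e).$$

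Using (2.5) with $\varphi=e$, we obtain $i\varepsilon(e,u)=-\|e\|_{1,k}^2+E$, where

$$|E|\lesssim\|r\|\|e\|+k^2\|e\|^2+k\|e\|_\Gamma^2+k\|e\|_\Gamma\|u\|_\Gamma .$$

The imaginary part of (2.5) with $\varphi=u$ now yields

$$k\|u\|_\Gamma^2+\vartheta\|e\|_{1,k}^2\le\|r\|\|u\|+3|E| .$$

We have $\|u\|+\|e\|\lesssim k^{-2}\|v\|$. By Lemma 2.1 and (F3), also $k^2\|e\|^2+k\|e\|_\Gamma^2\lesssim\eta^{1/2}\|e\|_{1,k}^2$. Young's inequality and the assumption on $\vartheta$ therefore give $\vartheta\|e\|_{1,k}^2\lesssim k^{-2}\|r\|\|v\|$. By (2.3),

$$\|v\|\lesssim k\|r\|+k^3H\|e\|_{1,k}\lesssim k\|r\|+\big(k\mu\|r\|\|v\|/\vartheta\big)^{1/2}.$$

Thus $\|v\|\lesssim(k\mu/\vartheta)\|r\|$, which is the first bound.

For the second, note that $(Z-\zeta)L_Hv=(1-\zeta)r$ and $L_Hv=r+(1-t)(L_H-L_h)v$. Hence $\|L_Hv\|\lesssim\|r\|+\eta\|v\|\lesssim(\mu^2/\vartheta)\|r\|$. ∎

## 3. Worst-case convergence of the two-level preconditioner

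**Theorem 3.1.** *Let $\Omega=(0,1)^2$ and $\varepsilon=\beta k^2$. There are positive constants $c_0,c_1,\mu_0,c,C$, depending only on $\beta$ and $\theta_0$, such that the following holds whenever $\mu_0\le\mu\le c_1\log k$.*

*(a) There is a mesh $\mathcal T_H$, with element diameters in $[H/2,H]$ and $H^2k^3\sim\mu$, such that for every uniform refinement $\mathcal T_h$ with $h^2k^3\le c_0$, the pair is admissible and $\mathcal N\ge e^{c\mu}$.*

*(b) For every admissible pair of meshes, $\mathcal N\le e^{C\mu}$.*

**Theorem 3.2.** *Let $k$, $\mu$ and the meshes be as in Theorem 3.1(a), but let the shift satisfy $ke^{-c\mu}\le\varepsilon\le k$. Then*

$$\|\mathbf I-\mathbf A\mathbf A_\varepsilon^{-1}\|_{\mathbf M^{-1}}\lesssim\varepsilon/k,\qquad\text{whereas}\qquad\mathcal N\gtrsim(k/\varepsilon)^{1/25}.$$

**Outline of the proofs.**

1. Lemma 3.3 shows that GMRES is slow if $\sigma$ has many sharp dips along a line. It needs no information on the eigenvectors of $Z$.
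2. Lemma 3.4 identifies the discretization error on a layered mesh with an explicit potential. Lemma 3.5 constructs waves trapped by this potential. These waves produce the dips, which proves both lower bounds.
3. For a general mesh, Lemma 3.6 shows that the coupling between mostly horizontal and mostly vertical waves is essentially of low rank.
4. Without this coupling, each family of waves obeys a one-dimensional Gronwall estimate. Lemma 3.7 deduces that $Z$ has few large singular values.
5. Lemma 3.8 converts this into a residual polynomial.

### 3.1. A criterion for slow convergence

A resolvent bound on one side of a line, together with quasimodes on the line, is a familiar way to detect resonances [23]. We use the same two ingredients to constrain the residual polynomial directly.

**Lemma 3.3.** *Let $\varepsilon>0$ be arbitrary, let $N\ge100$ be an integer, and let $\alpha\in\{1,i\}$. Put $\zeta_j=1+\alpha j$ and $\zeta_j'=\zeta_j+i\alpha/N$. If $\sigma(\zeta_j)<N^{-2}\sigma(\zeta_j')$ for $j=1,\dots,N$, then*

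$$\mathcal N\ge\frac{(N/8)^{1/4}}{\lceil2\log_2N\rceil}.$$

*Proof.* Let $w_j$ be a unit left singular vector for $\sigma(\zeta_j)$. Let $g$ be a standard complex Gaussian vector in the span of the $w_j$. With probability at least $1/2$, we have $\|g\|^2\le4N$ and $|(g,w_j)|^2\ge1/(4N)$ for all $j$. So there is a unit vector $f$ with $|(f,w_j)|\ge1/(4N)$ for all $j$.

Put $m=\lceil2\log_2N\rceil\mathcal N$, and suppose that $8m^4\le N$. There is a polynomial $p$ of degree at most $m$ with $p(0)=1$ and $\|p(Z)f\|\le N^{-2}$. Dividing $p(\zeta)-p(Z)$ by $\zeta-Z$ gives a $\mathcal V_h$-valued polynomial $q$ of degree less than $m$ such that

$$(\zeta L_H-L_h)\,q(\zeta)=p(\zeta)f-p(Z)f .\tag{3.1}$$

Expand $q$ in an orthonormal basis of the span of its coefficients. This gives at most $m$ nonzero scalar polynomials. Together with $p$, they have at most $m^2$ zeros. Call $j$ *good* if $\zeta_j$ has distance at least $1/2$ from all these zeros. At most $m^2$ indices are not good.

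For good $j$, the modulus of each of these polynomials changes from $\zeta_j$ to $\zeta_j'$ by a factor between $(1-2/N)^m\ge1/2$ and $(1+2/N)^m\le2$. So (3.1) at $\zeta_j'$ gives

$$\|q(\zeta_j)\|\le2\|q(\zeta_j')\|\le\frac{2\,(2|p(\zeta_j)|+N^{-2})}{\sigma(\zeta_j')}.$$

Testing (3.1) at $\zeta_j$ with $w_j$, we obtain

$$\frac{|p(\zeta_j)|}{4N}\le N^{-2}+\sigma(\zeta_j)\|q(\zeta_j)\|\le N^{-2}+2N^{-2}\big(2|p(\zeta_j)|+N^{-2}\big).$$

Hence $|p(\zeta_j)|\le16/N$.

Let $P(x)=p(1+\alpha x)$ and $M=\max_{[0,N]}|P|$. Markov's inequality gives $|P^{(l)}|\le(2m^2/N)^lM$ on $[0,N]$. Every point of this interval lies within $m^2+1$ of a good index. Thus $M\le16/N+M/2$, so $M\le32/N$. Taylor expansion at $0$ now gives $1=|P(-1/\alpha)|\le3M<1$, a contradiction. ∎

### 3.2. A coarse mesh that traps waves

Choose an integer $J$ such that $k_0=2\pi J$ satisfies $\mu\le k-k_0<\mu+2\pi$. The mesh $\mathcal T_H$ is built as follows.

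- Divide $[1/2,1]$ into $2J$ intervals of length $\pi/(2k_0)=1/(4J)$.
- Split the first, third, and all further odd intervals into $m$ equal cells, and the even intervals into $2m$ equal cells.
- Reflect this grid about $1/2$ to obtain the grid points $x_i$ in $[0,1]$.
- Take uniformly spaced points $y_j$ with spacing $d=1/(4Jm)$, and cut every rectangle along its rising diagonal.

Then $H=\sqrt2\,d$, and all angles are at least $\arctan(1/2)>\pi/8$. We take the least $m$ for which $H^2k^3\le\mu$, so that $d^2k^3\sim\mu$. A uniform refinement is again a tensor grid with rising diagonals and constant spacing in $y$.

The matrix $\mathbf A_H$ is nonsingular, by the marching argument of [1]. Indeed, a null function $u$ vanishes on $\Gamma$ because $\operatorname{Im}a(u,u)=0$. Suppose it vanishes for $x\le x_i$. For $0<y_j<1$, the equation at $(x_i,y_j)$ then involves only $u(x_{i+1},y_j)$ and $u(x_{i+1},y_{j+1})$, and the coefficient of the former is negative. Descending from the top side shows that $u$ vanishes for $x\le x_{i+1}$. By induction, $u=0$.

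Let $\bullet$ stand for $H$ or $h$. On each cell $[x_i,x_{i+1}]$ of the corresponding grid, put $b_\bullet(x)=(x-x_i)(x_{i+1}-x)$. We consider functions $u=U(x)g(y)$, with $U,g\in W^{2,\infty}$ supported in $[1/8,7/8]$, which satisfy

$$|U|+k^{-1}|U'|\lesssim1,\qquad|U''+k^2U|\lesssim k^2\eta,\qquad|g^{(l)}|\lesssim(k\eta^{1/2})^l\quad(l=0,1,2).\tag{3.2}$$

**Lemma 3.4 (The mesh as a potential).** *Let $0<\varepsilon\le\beta k^2$ and let $u$ satisfy (3.2). Put*

$$e_\bullet=\tfrac12k^2b_\bullet u,\qquad v_\bullet=-\Delta u-(k^2+i\varepsilon)(u-e_\bullet).$$

*Then*

$$\big\|L_\bullet v_\bullet-\big(-\Delta-k^2+\tfrac12k^4b_\bullet\big)u\big\|\lesssim k^2\eta^{3/2}.$$

*Proof.* Let $u_I$ be the nodal interpolant of $u$. We claim that

$$|u-u_I-e_\bullet|\lesssim\eta^{3/2},\qquad|(\nabla(u-u_I),\nabla\varphi)|\lesssim k\eta^{3/2}\|\varphi\|_{1,k}\quad(\varphi\in\mathcal V_\bullet).\tag{3.3}$$

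On an element touching the line $y=y_j$, write $u=U(x)g(y_j)+U(x)(g(y)-g(y_j))$. The second term has second derivatives $O(k^2\eta^{1/2})$, so its interpolation error is $O(\eta^{3/2})$. For the first term, interpolation is one-dimensional. At every point $x'$ of the cell containing $x$, we have $-U''(x')=k^2U(x)+O(k^2\eta^{1/2})$. The interpolation error of the first term is therefore

$$\tfrac12k^2b_\bullet(x)U(x)g(y_j)+O(\eta^{3/2})=e_\bullet+O(\eta^{3/2}).$$

This proves the first claim.

For the second claim, let $d'\le d$ be the spacing in $y$. On each triangle, the $x$-derivative of a P1 function is its difference quotient along the horizontal edge. Integration by parts in $x$ thus gives

$$(\partial_x(u-u_I),\partial_x\varphi)=\int_0^1U''Q\,dx,\qquad Q(x)=\sum_jd'g(y_j)\bar\varphi(x,y_j)-\int_0^1g(y)\bar\varphi(x,y)\,dy .$$

Expanding $\varphi(x_i,\cdot)$ in hat functions, which are symmetric, gives

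$$|Q(x_i)|\lesssim d'^2\|g''\|_\infty\sum_jd'|\varphi(x_i,y_j)| .$$

For $x$ inside a cell, $\partial_x\varphi(x,\cdot)$ is constant between consecutive diagonals. Each such interval has length $d'$ and contains exactly one $y_j$. Hence

$$|Q'(x)|\le d'\|g'\|_\infty\int_0^1|\partial_x\varphi(x,y)|\,dy .$$

It follows that $\|Q\|_{L^1}\lesssim H^2k\eta^{1/2}\|\varphi\|_{1,k}$. Since $|U''|\lesssim k^2$, the $x$-derivatives obey the claimed bound.

For the $y$-derivatives, put $\Phi(x)=-U(x)\int_0^1g''(y)\bar\varphi(x,y)\,dy$. Then $(\partial_yu,\partial_y\varphi)=\int_0^1\Phi\,dx$, and $(\partial_yu_I,\partial_y\varphi)$ is the trapezoidal rule for this integral on the grid $(x_i)$. Their difference is at most

$$H\|\Phi'\|_{L^1}\lesssim Hk^2\eta\|\varphi\|_{1,k}\le k\eta^{3/2}\|\varphi\|_{1,k}.$$

This proves (3.3).

By (3.3), $|a_\varepsilon(u_I,\varphi)-(v_\bullet,\varphi)|\lesssim k\eta^{3/2}\|\varphi\|_{1,k}$. So (F1) gives $\varepsilon\|S_\bullet v_\bullet-u_I\|\lesssim k^2\eta^{3/2}$. Therefore $L_\bullet v_\bullet$ equals $v_\bullet+i\varepsilon(u-e_\bullet)$ up to an error of norm $O(k^2\eta^{3/2})$, which is the assertion. ∎

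**Lemma 3.5 (Trapped waves).** *There is $c_3\in(0,1/4]$ such that the following holds with $\delta=e^{-c_3\mu}$. Let $t\in[1,2]$, $\nu\in[-k,k]$ and $V=\frac12k^4(tb_H+(1-t)b_h)$. Then there is $u$ satisfying (3.2), with $\|u\|\gtrsim\mu^{-1/2}$ and*

$$\|(-\Delta-k^2+V-\nu)u\|+k^2\eta^{3/2}\le k\delta\|u\| .$$

*Proof.* As a function of $s=|x-1/2|$, the potential $V$ has period $\pi/k_0$, and $|V|\le k\mu/4$. Let $V_0$ be its mean. Its periodic extension is even about $s=\pi/(4k_0)$, so its Fourier series has no term in $\cos2k_0s$. Let $V_1$ be the coefficient of $\sin2k_0s$.

The cell averages of $b_H$ are $d^2/6$ where this sine is positive and $d^2/24$ where it is negative. The sine coefficient of $b_H$ is therefore $d^2/(4\pi)+O(kd^3)$. Since $k^4b_h\le c_0k$ and $\mu$ is large, we obtain

$$\gamma:=\frac{V_1}{4k_0}\sim\mu .$$

Let $\psi$ solve

$$\psi''+k_0^2\psi=(V-V_0)\cos k_0s-2\gamma k_0\sin k_0s,\qquad\psi(0)=0,\quad\psi'(0)=\gamma .$$

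The right side has period $2\pi/k_0$. Over a period it is orthogonal to $\cos k_0s$, and by the choice of $\gamma$ it is also orthogonal to $\sin k_0s$. Variation of constants shows that $\psi$ is periodic and that $|\psi|+|\psi'|/k\lesssim\eta$.

The function $U_0=e^{-\gamma s}(\cos k_0s+\psi)$ has zero derivative at $s=0$, so it belongs to $W^{2,\infty}$ as a function of $x$. Moreover,

$$-U_0''+(V-V_0-k_0^2)U_0=e^{-\gamma s}\big[2\gamma\psi'-\gamma^2(\cos k_0s+\psi)+(V-V_0)\psi\big]=O(\mu^2).$$

Define $\kappa\ge0$ by $\kappa^2=k^2-k_0^2+\nu-V_0$. The choice of $k_0$ ensures that $0\le\kappa^2\lesssim k\mu$. Take a fixed smooth $\chi$, supported in $[1/8,7/8]$ and equal to $1$ on $[1/4,3/4]$, and put

$$U(x)=\chi(x)U_0,\qquad g(y)=\chi(y)e^{i\kappa y}.$$

Then (3.2) holds and $\|u\|\gtrsim\mu^{-1/2}$. Including the terms with derivatives of $\chi$, we find

$$\|(-\Delta-k^2+V-\nu)u\|\lesssim\mu^2+ke^{-\gamma/4}+(k\mu)^{1/2}.$$

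Since $k^2\eta^{3/2}=k^{1/2}\mu^{3/2}$ and $k^{-1/2}\le e^{-\mu/2}$, the lemma follows for small $c_3$ and large $\mu_0$. ∎

The transverse frequency $\kappa$ is what allows a single mesh to resonate for every $t$ and $\nu$.

*Proof of Theorem 3.1(a).* We apply Lemma 3.3 with $\alpha=1$ and $N=\lfloor\delta^{-1/6}\rfloor$. For $t=1+1/j$,

$$L_h-\zeta_jL_H=-j\,\big(tL_H+(1-t)L_h\big).$$

Take $u$ from Lemma 3.5 with this $t$ and $\nu=0$, and set $v=tv_H+(1-t)v_h$. Then $\|v+i\varepsilon u\|\lesssim k\mu$, so $\|v\|\gtrsim k^2\|u\|$. Furthermore,

$$\big(tL_H+(1-t)L_h\big)v=tL_Hv_H+(1-t)L_hv_h+t(1-t)(L_H-L_h)(v_h-v_H).$$

The last term has norm $O(k^2\eta^2)$ by (2.3). By Lemmas 3.4 and 3.5, the whole expression has norm $O(k\delta\|u\|)$. Hence (2.4) gives $\sigma(\zeta_j)\lesssim N\delta/k$.

At $\zeta_j'$ we have $\vartheta\ge1/(2Nj^2)\ge\delta^{1/2}/2$, which exceeds $C\eta^{1/2}$ by (2.1). Lemma 2.3 gives $\sigma(\zeta_j')\gtrsim1/(k\mu N^2)$. Thus

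$$\frac{\sigma(\zeta_j)}{\sigma(\zeta_j')}\lesssim\mu N^3\delta\le\mu N^{-3}.$$

For large $\mu_0$ this ratio is less than $N^{-2}$, and Lemma 3.3 yields $\mathcal N\ge e^{c\mu}$. ∎

*Proof of Theorem 3.2.* We may take $c\le c_3/2$, so that $\rho:=\varepsilon/k\ge\delta^{1/2}$. For every shift we have $S_h=R_hL_h$ and $\|L_h\|\le2$. Since $\|R_h\|\lesssim1/k$, it follows that $\|L_h-I\|\lesssim\rho$. This is the first assertion.

For the second we may assume that $\rho$ is small, because $\mathcal N\ge1$. We apply Lemma 3.3 with $\alpha=i$ and $N=\lfloor\rho^{-1/6}\rfloor$. By Lemma 2.2,

$$\operatorname{Re}(L_H^{-1}f,f)=\|f\|^2+\varepsilon k\|R_Hf\|_\Gamma^2\ge\|f\|^2 .$$

Since $\operatorname{Re}\zeta_j'=1-1/N$, the operator $(I-\zeta_j'L_H)^{-1}=I+\zeta_j'(L_H^{-1}-\zeta_j')^{-1}$ has norm $O(N^2)$. As $\|L_h-I\|\lesssim N^{-6}$, we get $\sigma(\zeta_j')\gtrsim N^{-2}$.

Now take $u$ from Lemma 3.5 with $t=1$ and $\nu=-\varepsilon/j$. Up to errors of norm $O(k\delta\|u\|)$, we have $v_H=(\nu-i\varepsilon)u$ and, by Lemma 3.4, $L_Hv_H=\nu u$. In particular $\|v_H\|\gtrsim\varepsilon\|u\|$. Since $\zeta_j\nu=\nu-i\varepsilon$, (2.4) gives

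$$\sigma(\zeta_j)\lesssim N\delta/\rho+\rho\lesssim N\rho\le N^{-5}.$$

Lemma 3.3 now gives $\mathcal N\gtrsim N^{1/4}/\log N\gtrsim\rho^{-1/25}$. ∎

### 3.3. Arbitrary coarse meshes

We return to $\varepsilon=\beta k^2$ and an arbitrary admissible pair. The role of the potential is now played by the operator

$$W=\varepsilon^2(S-S_H).$$

By Lemma 2.1, $\|\omega W\omega^{-1}\|\lesssim k\mu$ for all the weights $\omega$ considered there.

We use the orthonormal basis $\varphi_\xi=2\sin(\xi_1x)\sin(\xi_2y)$, $\xi\in(\pi\mathbb N)^2$. Let $2\le\Lambda\le k^{1/8}$. Denote by $\Theta$ the orthogonal projection onto the modes in the annulus $\big||\xi|-k\big|\le\Lambda$. Denote by $\Pi_s$ the orthogonal projection onto the modes with $\xi_2\le sk$.

The next lemma uses the small overlap of translated thin annuli in the plane, an idea familiar from Fourier analysis [8].

**Lemma 3.6 (Coupling between directions).** *There is $s\in[3/4,7/8]$ such that $\Theta\Pi_sW(I-\Pi_s)\Theta$ has Hilbert–Schmidt norm $O(k\mu\Lambda)$.*

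*Proof.* Let $e_\xi=e^{i(\xi_1x+\xi_2y)}$. For $p\in\pi\mathbb Z^2$, the function

$$w(\xi',p)=\int_\Omega e_{-p}\,e_{-\xi'}\,(We_{\xi'})$$

is entire in $\xi'\in\mathbb C^2$. Parseval's identity on $(-1,1)^2$ and the weighted bound on $W$ give

$$\sum_p|w(\xi',p)|^2\lesssim(k\mu)^2\qquad\text{for }|\operatorname{Im}\xi'|\le c_2k .$$

Let $w_p$ be the supremum of $|w(\xi',p)|$ over real $\xi'$ with $|\xi'|\le2k$. By the sub-mean-value inequality, $w_p^2$ is at most a constant times the average of $|w(\cdot,p)|^2$ over the set $\{|\operatorname{Re}\xi'|\le(2+c_2)k,\ |\operatorname{Im}\xi'|\le c_2k\}$. Hence $\sum_pw_p^2\lesssim(k\mu)^2$.

Write the sines as sums of exponentials. The squared Hilbert–Schmidt norm is then at most a constant times $\sum w_{\xi-\xi'}^2$, where the sum runs over $\xi,\xi'\in\pi\mathbb Z^2$ in the annulus with $|\xi_2|\le sk<|\xi_2'|$. Put $p=\xi-\xi'$ and $q=\xi+\xi'$. If a pair is counted for some $s\in[3/4,7/8]$, then the set of such $s$ has length at most

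$$\frac{|\xi_2'|-|\xi_2|}{k}=\frac{|p_2q_2|}{k(|\xi_2|+|\xi_2'|)}\lesssim\frac{|p||q|}{k^2}.$$

Fix $p\ne0$. Since both points lie in the annulus,

$$|p\cdot q|\lesssim k\Lambda,\qquad\big||p|^2+|q|^2-4k^2\big|\lesssim k\Lambda .$$

These inequalities persist, with larger constants, when $q$ moves by at most $1$. So $\sum_q|p||q|$ is bounded by a constant times the corresponding integral. We evaluate it in polar coordinates. On the circle $|q|=\varrho$, the first inequality leaves a set of angles of measure $O(k\Lambda/(|p|\varrho))$. The second confines $\varrho^2$ to an interval of length $O(k\Lambda)$. Therefore $\sum_q|p||q|\lesssim k^2\Lambda^2$.

The integral over $s$ of the squared Hilbert–Schmidt norm is thus $O(\Lambda^2\sum_pw_p^2)=O(k^2\mu^2\Lambda^2)$, and the lemma follows. ∎

**Lemma 3.7 (Few strongly trapped modes).** *At most $e^{C\mu}$ singular values of $Z$ exceed $e^{C\mu}$.*

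*Proof.* We will choose $\Lambda=e^{O(\mu)}$ at the end, and no constant below depends on $\Lambda$. Take $s$ from Lemma 3.6, and write $\Pi=\Pi_s$ and $D=\Theta\Pi W(I-\Pi)\Theta$. Define $\Pi'$ and $D'$ in the same way with $x$ and $y$ interchanged.

The operators $D$ and $D'$ have $O(\mu^2\Lambda^4)$ singular values larger than $k/\Lambda$. Let $Y$ consist of those $v\in\mathcal V_h$ for which $Sv$ is orthogonal to all the corresponding right singular vectors. Then $Y$ has codimension $O(\mu^2\Lambda^4)$. We claim that

$$\|L_Hv\|>k/\Lambda\qquad\text{for all }v\in Y\text{ with }\|v\|=\varepsilon .\tag{3.4}$$

Suppose that $v$ violates (3.4), and put $u=Sv\in H^2(\Omega)$.

*Step 1: an equation for $u$.* By (2.3), $\|Lv\|\lesssim k\mu$. Since $v=Lv-i\varepsilon u$, we have $1/2\le\|u\|\le1$. The function $u$ satisfies $\partial_nu=iku$ on $\Gamma$ and

$$-\Delta u-k^2u=Lv=Wu+g,\qquad g=L_Hv+(L-L_H)Lv,$$

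with $\|g\|\lesssim k/\Lambda+\mu^2\lesssim k/\Lambda$.

The imaginary part of (2.2), tested with $S_Hv$, gives $k\|S_Hv\|_\Gamma^2\le k/\Lambda$. Lemma 2.1 and (F3) give $\|u-S_Hv\|_\Gamma^2\lesssim H^3k^4\le\mu^{3/2}k^{-1/2}$. Consequently

$$\|u\|_\Gamma\lesssim\Lambda^{-1/2}.$$

*Step 2: $u$ is concentrated on the annulus.* Green's formula reads

$$(|\xi|^2-k^2)(u,\varphi_\xi)=(Lv,\varphi_\xi)-(u,\partial_n\varphi_\xi)_\Gamma .$$

The side $y=0$ contributes at most $\sqrt2\,\xi_2|\hat u(\xi_1)|$ in modulus, where $\hat u(\xi_1)$ are the sine coefficients of $u(\cdot,0)$. For fixed $\xi_1$, the sum of $\xi_2^2$ over $l\le|\xi|<l+1$ is $O((l+1)^2)$. Summing over the modes outside the annulus therefore gives

$$\sum_{\xi_2}\frac{\xi_2^2}{(|\xi|^2-k^2)^2}\lesssim\sum_{l\ge0}\max(\Lambda,|l-k|)^{-2}\lesssim\Lambda^{-1}.$$

The other sides are treated alike. Hence

$$\|(I-\Theta)u\|\lesssim\frac{\|Lv\|}{k\Lambda}+\Lambda^{-1/2}\|u\|_\Gamma\lesssim\frac\mu\Lambda .$$

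*Step 3: a Volterra representation of $\Pi u$.* Write $F_j(x)=\sqrt2\int_0^1F(x,y)\sin(\pi jy)\,dy$. For $\pi j\le sk$, put $\kappa_j=(k^2-\pi^2j^2)^{1/2}$, so that $\kappa_j\ge k/3$. Then

$$-u_j''-\kappa_j^2u_j=(Lv)_j+\sqrt2\,\pi j\,\big(u(x,0)-(-1)^ju(x,1)\big),\qquad u_j'(0)=-iku_j(0).$$

Define the operator $G=\Pi G\Pi$ by

$$(GF)_j(x)=-\int_0^x\frac{\sin\kappa_j(x-x')}{\kappa_j}F_j(x')\,dx' .$$

Variation of constants gives $\Pi u=GLv+u_b$, where $u_b$ collects the boundary terms.

We show that $\|u_b\|\lesssim\|u\|_\Gamma$. For the initial data this follows from Bessel's inequality. For the side $y=0$, fix $x$ and let $\Psi$ be the Fourier transform of $u(\cdot,0)\mathbf 1_{(0,x)}$. We have to bound $\sum_j(j/k)^2|\Psi(\pm\kappa_j)|^2$. Since $\kappa_{j-1}-\kappa_j\ge j/k$, the weights $(j/k)^2$ of the $\kappa_j$ in any unit interval have a bounded sum. The expression is therefore at most a constant times

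$$\sum_{l\in\mathbb Z}\sup_{[l,l+1]}|\Psi|^2\lesssim\|\Psi\|_{H^1(\mathbb R)}^2\lesssim\|u\|_\Gamma^2 .$$

The side $y=1$ is handled in the same way.

For $\tau>0$ we also have

$$\|G\|\lesssim\frac1k,\qquad\|e^{-\tau x}Ge^{\tau x}\|\lesssim\frac1{k\tau},\qquad\|G(I-\Theta)\|\lesssim\frac1{k\Lambda^{1/2}}.\tag{3.5}$$

The first two bounds follow from Young's convolution inequality. For the third, the $j$th block of $G$ maps $\sin\xi_1x$ to a function of size $O(1/(k|\xi_1-\kappa_j|))$. Outside the annulus, $|\xi_1-\kappa_j|\ge\big||\xi|-k\big|>\Lambda$. Summing the squares over $\xi_1$ bounds the Hilbert–Schmidt norm of each block as claimed.

*Step 4: the Gronwall estimate.* Using $Lv=Wu+g$, we write

$$\Pi u-GW\Pi u=u_b+Gg+GW(I-\Pi)(I-\Theta)u+G(I-\Theta)W(I-\Pi)\Theta u+GDu .$$

Since $v\in Y$, we have $\|Du\|\le k/\Lambda$. By Steps 1–3, the right side has norm $O(\mu^2\Lambda^{-1/2})$.

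Take $\tau=C_2\mu$ with $C_2$ large. Then $\tau\le c_2k$, so (3.5) and the weighted bound on $W$ give $\|e^{-\tau x}GWe^{\tau x}\|\le1/2$. Hence

$$\|\Pi u\|\lesssim e^{C_2\mu}\mu^2\Lambda^{-1/2}.$$

The same bound holds for $\Pi'u$.

We now choose $\Lambda=e^{(2C_2+2)\mu}$, which is at most $k^{1/8}$ if $c_1$ is small. Every mode in the annulus satisfies $\min(\xi_1,\xi_2)\le(k+\Lambda)/\sqrt2\le3k/4$. Therefore

$$\|u\|\le\|\Pi u\|+\|\Pi'u\|+\|(I-\Theta)u\|\lesssim\mu^2e^{-\mu}.$$

For large $\mu_0$ this contradicts $\|u\|\ge1/2$, and (3.4) is proved.

Finally, (2.3) and (3.4) give, for $v\in Y$,

$$\|ZL_Hv\|=\|L_hv\|\le\|L_Hv\|+C\eta\|v\|\lesssim\mu\Lambda\|L_Hv\| .$$

So $Z$ has norm $O(\mu\Lambda)$ on the subspace $L_HY$, whose codimension is $O(\mu^2\Lambda^4)$. The min-max principle completes the proof. ∎

We have no bound on the exceptional singular values, since $\mathbf A_H$ may be nearly singular. The next lemma needs none. It treats the resolvent as a meromorphic function, in the spirit of [20].

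**Lemma 3.8 (A residual polynomial).** *Let $Z$ be an invertible operator on a finite-dimensional Hilbert space, and let $K\ge2$. Suppose that*

1. *$\|Z^{-1}\|\le K$;*
2. *at most $K$ singular values of $Z$ exceed $K$;*
3. *$\|(Z-\zeta)^{-1}\|\le K^2$ whenever $1/(2K)\le|\zeta|\le4K$ and $\pi/6\le\arg\zeta\le5\pi/6$.*

*Then there is a polynomial $p$ of degree $O(K^5\log K)$ with $p(0)=1$ and $\|p(Z)\|\le1/2$.*

*Proof.* Let $X=Z^{-1}$ and $\Xi=K\log K$. Raising the small singular values of $X$ to $1/K$ gives $X_0=X+F$, where $\|X_0^{-1}\|\le K$, $\|F\|\le1/K$ and $\operatorname{rank}F\le K$. For $|z|\le1/(2K)$, write

$$X-z=(X_0-z)\,T(z),\qquad T(z)=I-(X_0-z)^{-1}F,\qquad \mathcal D(z)=\det T(z).$$

At most $K$ singular values of $T(z)$ exceed $1$, and none exceeds $3$. So $\mathcal D$ and the analytic adjugate $\mathcal DT^{-1}$ are bounded by $3^K$. At $z_0=1/(4iK)$, assumption 3 gives $\|(X-z_0)^{-1}\|\lesssim K^4$. Since $T(z_0)^{-1}=I+(X-z_0)^{-1}F$, it follows that $|\mathcal D(z_0)|\ge e^{-C\Xi}$.

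Let $z_1,\dots,z_m$ be the zeros of $\mathcal D$ in $|z|<1/(3K)$, with multiplicity, and let $\mathcal B$ be their Blaschke product for this disc. Jensen's formula with base point $z_0$ gives $m\lesssim\Xi$. The function $\log(3^K|\mathcal B/\mathcal D|)$ is harmonic and nonnegative in the disc, and it is $O(\Xi)$ at $z_0$. By Harnack's inequality, $|\mathcal B/\mathcal D|\le e^{C\Xi}$ for $|z|\le1/(4K)$.

Put $p_0(\zeta)=\prod_j(1-z_j\zeta)$ and $z=1/\zeta$. On $|\zeta|=4K$ we have $|p_0(\zeta)|\le3^m|\mathcal B(z)|$. Moreover,

$$(\zeta-Z)^{-1}=zX\,T(z)^{-1}(X_0-z)^{-1}.$$

Hence $p_0(\zeta)(\zeta-Z)^{-1}$ has no finite poles in $|\zeta|\ge4K$, and its norm is at most $e^{C\Xi}$ on $|\zeta|=4K$. Inside this circle $|p_0|\le3^m$. By assumptions 1 and 3, all poles of $p_0(\zeta)(\zeta-Z)^{-1}$ therefore lie in the interior of

$$\mathcal E=\{\zeta:\ 1/(2K)\le|\zeta|\le4K,\ |\arg(i\zeta)|\le2\pi/3\},$$

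and its norm is at most $e^{C\Xi}$ on $\partial\mathcal E$.

The entire function $\phi(w)=e^{w^2}\operatorname{erfc}w$ satisfies $\phi(0)=1$ and $|\phi(w)|\le2e^{|w|^2}$. It tends to zero uniformly as $w\to\infty$ in $|\arg w|\le2\pi/3$. For a large absolute constant $w_0$, we thus have $|\phi(iw_0K\zeta)|\le1/4$ on $\mathcal E$. By Cauchy's estimates on $|\zeta|=8K$, a Taylor polynomial $q$ of this function, of degree $O(K^4)$, satisfies $q(0)=1$ and $|q|\le1/2$ on $\mathcal E$.

For $p=p_0q^\ell$ we obtain

$$\|p(Z)\|=\Big\|\frac1{2\pi i}\int_{\partial\mathcal E}q(\zeta)^\ell p_0(\zeta)(\zeta-Z)^{-1}d\zeta\Big\|\le2^{-\ell}e^{C\Xi}.$$

It suffices to take $\ell=O(\Xi)$. ∎

*Proof of Theorem 3.1(b).* Take $K=e^{C\mu}$ with $C$ large. Assumption 1 of Lemma 3.8 follows from $\|Z^{-1}-I\|\lesssim\mu$, and assumption 2 is Lemma 3.7. In the sector of assumption 3 we have $|\zeta-1|\ge1/2$ and $\vartheta\gtrsim1/K$. If $c_1$ is small, Lemma 2.3 applies there and bounds the resolvent by $O(\mu^2K)$, which is at most $K^2$. Hence $\mathcal N\lesssim K^5\log K$. ∎

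**Corollary 3.9.** *Theorems 3.1 and 3.2 also hold for GMRES in the Euclidean inner product, provided that in Theorem 3.1(b) the fine meshes are quasi-uniform. The constants then also depend on the quasi-uniformity constant.*

*Proof.* On quasi-uniform meshes, which include those of Section 3.2, $\mathbf M$ has a bounded condition number. So there is a bounded $\ell$ such that a reduction by $2^{-\ell}$ in either norm implies a reduction by $1/2$ in the other. The two iteration counts therefore differ at most by the factor $\ell$. The two induced matrix norms are also equivalent. ∎

**Remark 3.10 (One dimension).** The exponential growth cannot be seen in the one-dimensional model problem. On $\Omega=(0,1)$, the same assumptions give $\mathcal N\lesssim\mu$, by the following argument.

Here $R$ has kernel $\frac{i}{2k}e^{ik|x-x'|}$. Splitting it at $x=x'$ into two modulated Volterra operators shows that its $j$th singular value is $O(1/(kj))$. We have

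$$I-Z^{-1}=(L_h-L_H)(I-i\varepsilon R)\,LL_h^{-1},\qquad\|LL_h^{-1}\|\lesssim1 .$$

So the $j$th singular value of $I-Z^{-1}$ is $O(\mu/j)$ for $j\le k$. We now use a determinant argument of the kind found in [19]. Unless GMRES has terminated, the $n$th residual for a unit vector $f$ has norm

$$\frac{\|f\wedge Zf\wedge\dots\wedge Z^nf\|}{\|Zf\wedge\dots\wedge Z^nf\|}=\frac{\|f\wedge(I-Z^{-1})Zf\wedge\dots\wedge(I-Z^{-1})Z^nf\|}{\|Zf\wedge\dots\wedge Z^nf\|}\le\frac{(C\mu)^n}{n!}$$

for $n\le k$. This is below $1/2$ for some $n=O(\mu)$.

## 4. Conclusions

We have studied the two-level shifted Laplace preconditioner on the unit square, with $\varepsilon\sim k^2$, exact solves and a pollution-free fine mesh. Over shape-regular coarse meshes with $H^2k^3\le\mu$ and nonsingular coarse matrix, the logarithm of the worst-case iteration count is of exact order $\mu$ for $\mu_0\le\mu\le c_1\log k$. In this setting, the condition $Hk^{3/2}\lesssim1$ suggested by the experiments of [14] is sufficient for large $k$. It cannot be weakened without further assumptions on the mesh or the data. Decreasing the shift into the range $ke^{-c\mu}\le\varepsilon\ll k$ does not restore fast convergence.

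The lower bounds concern the worst right-hand side on a mesh tuned to $k$, and we have not determined the optimal constant in the exponent. The upper bound uses the sine basis of the square and the geometry of annuli in the plane. We leave open its extension to other domains, to three dimensions, and to $\mu$ larger than a multiple of $\log k$.
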